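\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\CC}{\mathcal{CC}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\B}{\mathcal{B}_1}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Characterization of the limits of composition operators in RKHS
with application to derivative and integral operators}
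\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nous déterminons les opérateurs sur un espace de Hilbert à noyau reproduisant
qui sont limites simples de combinaisons d'opérateurs de composition. Pour des
symboles quelconques, ce sont les opérateurs reproduisants qui envoient les
constantes sur des constantes, et le critère de Loève les atteint tous. Pour un
noyau continu et des symboles continus ou affines, nous décrivons exactement la
classe des limites et celle, parfois strictement plus petite, qu'atteint ce
critère. Nous en tirons des conséquences pour la dérivation et les plongements
de lois conditionnelles.
\end{abstract}

\begin{abstract}
We determine the operators on a reproducing kernel Hilbert space (RKHS) that are
pointwise limits of combinations of composition operators. For arbitrary
symbols, they are the reproducing operators that send constants to constants,
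and the Loève criterion reaches all of them. For a continuous kernel and
continuous or affine symbols, we describe exactly both the class of limits and
the class reached by this criterion, which can be strictly smaller. We draw
consequences for differentiation and for conditional mean embeddings.
\end{abstract}

\section*{Introduction}

To learn a function on a set $\X$ from indirect observations
$y_i\approx Lh(x_i)$, one commonly minimizes
\[
\sum_{i=1}^n (Lh(x_i)-y_i)^2+\lambda\|h\|^2
\]
over a RKHS $\HS$ with kernel $K$. The representer theorem \cite{SHS} turns this
into a finite linear system, provided that the linear operator $L$ is
\emph{reproducing}: for each $x\in\X$ there is $\wt L(x)\in\HS$ with
\begin{equation}\label{eq:rep}
Lf(x)=\langle f,\wt L(x)\rangle\qquad\text{for all }f\in\HS .
\end{equation}

El-Boukkouri, Garnier and Roustant \cite{EGR} studied \eqref{eq:rep} in the
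class $\Cl(\HS)$ of pointwise limits of finite sums
$L_nf=\sum_i\alpha_{i,n}\,f\circ v_{i,n}$. The \emph{symbols} $v_{i,n}$ map $\X$
to itself, and the weights $\alpha_{i,n}$ do not depend on $x$. Their main
theorem \cite[Thm 1]{EGR} states that the representers $\wt{L_n}(x)$ converge in
norm at every $x$ if and only if
\begin{equation}\label{eq:loeve}
\lim_{n,m\to\infty}L_n^\ell L_m^rK(x,x)\quad\text{exists in $\R$ for all }x\in\X,
\end{equation}
where $\ell$ and $r$ indicate the variable of $K$ that is acted on, and that the
limit operator is then reproducing. If only \eqref{eq:rep} is wanted,
\eqref{eq:loeve} can be dropped by the Banach--Steinhaus theorem. This automatic
continuity is classical; see \cite[Lemma 4]{Barp} for derivatives and
\cite{CDT} for integrals. Two converse questions remain. Which operators are
such limits? Which of them can be reached by a sequence satisfying
\eqref{eq:loeve}? We know of no earlier answer to either.

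In this paper, we answer both questions. Firstly, on any set and for any kernel,
$\Cl(\HS)$ consists of \emph{all} the reproducing operators that send the
constants of $\HS$ to constants. Each of them is reached by a sequence satisfying
\eqref{eq:loeve}, with explicit weights (Theorem~\ref{thm:all}).

Secondly, we require the symbols to be regular, as they are in finite differences
and quadrature rules, and the two questions then have different answers
(Theorem~\ref{thm:main}). For a continuous kernel on $\R^d$, the limits of sums
$\sum_i\alpha_if(A_ix+b_i)$ are the reproducing operators that take values in
the first Baire class and do not raise the degree of polynomials. Such an
operator is reached under \eqref{eq:loeve} exactly when
$x\mapsto L^\ell L^rK(x,x)$ is also of the first Baire class. Nothing changes if
the matrices $A_i$ are confined to an arbitrarily small open set, and for $d=1$
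we find exactly which sets of slopes work for all continuous kernels. A parallel
result holds for continuous symbols on path-connected Polish spaces. Finally, we
apply these results to derivatives and mean embeddings. In particular, we exhibit
a RKHS of differentiable functions whose derivative operator cannot be obtained
from \cite[Thm 1]{EGR} with any choice of continuous symbols.

Several ideas come from other subjects. Mollifying and differentiating with
respect to the slope is the method of the universal approximation theorem
\cite{LLPS,Pinkus}, which treats one function $f$; here the same weights and
symbols must serve all $f\in\HS$. Our truncation by degree is similar to finite
rank approximation in nest algebras \cite{Erdos}. The construction of symbols
along a path is due to Thomsen and Li \cite{Thomsen,Li}, who approximated Markov
operators on spaces of continuous functions; see also \cite{ELZ}.

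\section{Reproducing property and limits of linear operators}

Let $\HS$ be a real RKHS on a non-empty set $\X$, and write $\Phi(x)=K(x,\cdot)$.
The vectors $\Phi(x)$ span a dense subspace of $\HS$. An \emph{operator} is a
linear map from $\HS$ to the real functions on $\X$. As in \cite{EGR}, we set
$L^\ell F(x,y)=L(F(\cdot,y))(x)$ and $L^rF(x,y)=L(F(x,\cdot))(y)$. If $L$ and $N$
are reproducing, then $N^rK(\cdot,y)=\wt N(y)$, and so
$L^\ell N^rK(x,y)=\langle\wt L(x),\wt N(y)\rangle$. We put
\[
\sigma_L(x)=L^\ell L^rK(x,x)=\|\wt L(x)\|^2 .
\]

\subsection{Main results}

\begin{definition}
Let $\V$ be a family of maps from $\X$ to $\X$. We denote by $\CC_\V$ the linear
span of the operators $T_v:f\mapsto f\circ v$, $v\in\V$. The class $\Cl_\V$
consists of the operators $L$ for which some sequence $(L_n)$ in $\CC_\V$
satisfies $L_nf(x)\to Lf(x)$ for all $f\in\HS$ and $x\in\X$. A sequence
satisfying \eqref{eq:loeve} is a \emph{Loève sequence}, and
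$\Lo_\V\subset\Cl_\V$ is the class of limits of Loève sequences of $\CC_\V$.
When $\V$ contains all maps, we write $\Cl(\HS)$ and $\Lo(\HS)$.
\end{definition}

Note that $\wt{T_v}=\Phi\circ v$. We will use the following standard facts.

\begin{proposition}[Weak and strong convergence]\label{prop:conv}
Let $(h_n)$ be a sequence in a Hilbert space.
\begin{itemize}
\item[(a)] $\langle f,h_n\rangle$ converges for every $f$ if and only if $(h_n)$
is bounded and $\lim_n\langle h_n,h_m\rangle$ exists for every $m$. In that case
$(h_n)$ has a weak limit $h$, and $h_n\to h$ in norm as soon as
$\limsup\|h_n\|\le\|h\|$.
\item[(b)] $(h_n)$ converges in norm if and only if $\langle h_n,h_m\rangle$
converges as $n,m\to\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
If $\langle f,h_n\rangle$ always converges, the Banach--Steinhaus theorem bounds
$(h_n)$, and the Riesz theorem provides $h$. Conversely, for a bounded sequence,
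the $f$ for which $\langle f,h_n\rangle$ converges form a closed subspace. It
contains the vectors orthogonal to all the $h_m$, so it is the whole space if it
contains each $h_m$. The other statements follow by expanding $\|h_n-h\|^2$ and
$\|h_n-h_m\|^2$, and from the continuity of the inner product.
\end{proof}

Thus every $L\in\Cl_\V$ is reproducing. Membership in $\Cl_\V$ means that
$\wt{L_n}(x)\to\wt L(x)$ weakly at each $x$ for some sequence of $\CC_\V$, and
membership in $\Lo_\V$ means the same in norm.

\begin{theorem}[Arbitrary symbols]\label{thm:all}
For any RKHS $\HS$ and any operator $L$, the following are equivalent:
\begin{itemize}
\item[(i)] $L\in\Cl(\HS)$;
\item[(ii)] $L\in\Lo(\HS)$;
\item[(iii)] $L$ is reproducing and, if the constant function $\mathbf 1$ belongs
to $\HS$, then $L\mathbf 1$ is constant.
\end{itemize}
In that case, let $c$ be the value of $L\mathbf 1$, or $c=0$ if
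$\mathbf 1\notin\HS$. Then $L$ is the limit of a Loève sequence of the form
\[
L_nf=cf+\frac1n\sum_{i=1}^{n^2}\big(f\circ u_{i,n}-f\circ v_{i,n}\big).
\]
\end{theorem}

\begin{proof}
Clearly (ii) implies (i). Moreover (i) implies (iii), by
Proposition~\ref{prop:conv} and because $T_v\mathbf 1=\mathbf 1$.

Assume (iii). Let $S$ be the span of the vectors $\Phi(a)-\Phi(b)$, $a,b\in\X$.
Then $S^\perp$ is the set of constant functions of $\HS$, so
$h_x=\wt L(x)-c\Phi(x)$ lies in $\overline S$ for every $x$. Let
\[
S_n=\Big\{\frac1n\sum_{i=1}^{n^2}(\Phi(a_i)-\Phi(b_i)):\ a_i,b_i\in\X\Big\}.
\]
Any $h\in S$ is a finite sum $\sum_j\beta_j(\Phi(a_j)-\Phi(b_j))$ with
$\beta_j\ge0$. For $n\ge\sum_j\beta_j$, use the pair $(a_j,b_j)$ exactly
$\lfloor n\beta_j\rfloor$ times, and fill the remaining places with pairs
$(a,a)$. This gives
$\dist(h,S_n)\le n^{-1}\sum_j\|\Phi(a_j)-\Phi(b_j)\|$. Distance functions are
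$1$-Lipschitz, so $\dist(h,S_n)\to0$ for all $h\in\overline S$. For each $x$ and
$n$, choose a point of $S_n$ within $\dist(h_x,S_n)+1/n$ of $h_x$, and call its
nodes $u_{i,n}(x)$ and $v_{i,n}(x)$. Then $\wt{L_n}(x)\to\wt L(x)$ in norm.
\end{proof}

The symbols obtained in this way have no regularity. We now suppose that $K$ is
continuous, and consider three settings.
\begin{itemize}
\item[(S1)] $\X$ is a path-connected Polish space, and $\V$ is the set of
continuous maps from $\X$ to $\X$.
\item[(S2)] $\X$ is a bounded connected open subset of $\R^d$, and $\V$ is the
set of affine maps sending $\X$ into $\X$.
\item[(S3)] $\X=\R^d$ and
$\V=\V_\Omega=\{x\mapsto Ax+b:\ A\in\Omega,\ b\in\R^d\}$, where the set
$\Omega\subset\R^{d\times d}$ has an interior point $A_0$. If $d=1$, we only ask
that $\Omega$ have an accumulation point $A_0\in\R$.
\end{itemize}
In each case $\Phi$ is continuous and $\HS$ is separable. For $k\ge0$, let
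$\Pol_k$ be the space of polynomials of degree at most $k$ in (S2) and (S3), and
the space of constants in (S1). Put $\Pol_{-1}=\{0\}$.

The first Baire class $\B$ is the vector space of real functions on $\X$ that are
pointwise limits of sequences of continuous functions. On a Polish space, $\B$
contains the real-valued lower semicontinuous functions, and the restriction of
any $g\in\B$ to any non-empty closed set has a point of continuity
\cite[\S 24]{Kechris}.

\begin{theorem}[Continuous and affine symbols]\label{thm:main}
Let $K$ be continuous, assume one of (S1), (S2), (S3), and let $L$ be an
operator.
\begin{itemize}
\item[(a)] $L\in\Cl_\V$ if and only if
\begin{itemize}
\item[(R)] $L$ is reproducing;
\item[(P)] $L(\HS\cap\Pol_k)\subset\Pol_k$ for all $k\ge0$;
\item[(B)] $Lf\in\B$ for all $f\in\HS$.
\end{itemize}
Under (R), condition (B) holds if and only if $L^\ell K(\cdot,y)\in\B$ for all
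$y\in\X$ and $\sigma_L\le M$ for some $M\in\B$.
\item[(b)] $L\in\Lo_\V$ if and only if $L\in\Cl_\V$ and $\sigma_L\in\B$.
\end{itemize}
\end{theorem}

The proof rests on three lemmas. The first uses standard arguments on Baire
classes; see \cite{KS} for related work on vector-valued maps.

\begin{lemma}\label{lem:baire}
Let $\X$ be Polish, $H$ a separable Hilbert space, $S\subset H$ a set with dense
span, and $G:\X\to H$. The following are equivalent:
\begin{itemize}
\item[(i)] $\langle f,G\rangle\in\B$ for all $f\in H$;
\item[(ii)] $\langle f,G\rangle\in\B$ for all $f\in S$, and $\|G\|^2\le M$ for
some $M\in\B$.
\end{itemize}
In that case there are maps $G_n$, each a finite sum of terms $\varphi\,e$ with
$e\in H$ and $\varphi$ bounded and continuous, such that $G_n(x)\to G(x)$ weakly
for all $x$. If $\|G\|^2\in\B$, they can be chosen so that $G_n(x)\to G(x)$ in
norm for all $x$.
\end{lemma}

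\begin{proof}
Assume (i). Call a set \emph{small} if it is covered by countably many closed
sets on each of which $G$ is bounded. The union $U$ of all small open sets is
small, by the Lindelöf property. Suppose that $F=\X\setminus U$ is not empty, and
let $(O_j)$ be the members of a countable base that meet $F$. The map $G$ is
unbounded on each $F\cap O_j$: otherwise this $F_\sigma$ set would be small,
hence so would $O_j$, and $O_j\subset U$. By the uniform boundedness principle,
the $f$ for which $\langle f,G\rangle$ is bounded on $F\cap O_j$ form a meagre
subset of $H$. Take $f$ outside all these subsets. The restriction of
$\langle f,G\rangle$ to $F$ has no point of continuity, contradicting (i).

So $\X$ is the union of increasing closed sets $F_k$ with $\|G\|^2\le c_k$ on
$F_k$, where $c_k\uparrow\infty$. The function $M(x)=\min\{c_k:x\in F_k\}$ is
lower semicontinuous, which proves (ii).

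Assume (ii). Take an orthonormal basis $(e_j)$ of $H$ in the span of $S$, and let
$g_j=\langle e_j,G\rangle\in\B$. Choose continuous functions $g_{j,n}\to g_j$ and
$M_n\to M$, with $0\le M_n\le n$. Define, by induction on $j$,
\[
\tau_{j,n}=\Big(M_n-\sum_{i<j}\varphi_{i,n}^2\Big)^{1/2},\qquad
\varphi_{j,n}=\max\big(-\tau_{j,n},\min(g_{j,n},\tau_{j,n})\big).
\]
These functions are well defined, bounded and continuous, and
$\sum_{i\le j}\varphi_{i,n}^2\le M_n$. If $\varphi_{i,n}\to g_i$ for all $i<j$,
then $\tau_{j,n}\to(M-\sum_{i<j}g_i^2)^{1/2}\ge|g_j|$, so
$\varphi_{j,n}\to g_j$. Hence each coordinate of
$G_n=\sum_{j\le\min(n,\dim H)}\varphi_{j,n}e_j$ converges to that of $G$, and
$\limsup_n\|G_n(x)\|^2\le M(x)$. This gives weak convergence, and therefore (i).
When $\|G\|^2\in\B$, the choice $M=\|G\|^2$ gives convergence in norm.
\end{proof}

The second lemma is the path construction of \cite{Thomsen,Li}, in the form that
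we need.

\begin{lemma}\label{lem:path}
In setting (S1), let $a_0,\dots,a_r\in\X$, and let $\lambda_0,\dots,\lambda_r$ be
non-negative continuous functions with sum $1$. There is a constant $C$ such
that, for every $q\ge1$, some continuous maps $v_0,\dots,v_{q-1}:\X\to\X$ satisfy
\[
\sup_{x\in\X}\Big\|\frac1q\sum_{i=0}^{q-1}\Phi(v_i(x))
-\sum_{j=0}^r\lambda_j(x)\Phi(a_j)\Big\|\le\frac Cq .
\]
\end{lemma}

\begin{proof}
Take a path $\gamma:[0,r]\to\X$ with $\gamma(j)=a_j$. Put
$s_j=\lambda_j+\dots+\lambda_r$, $s_{r+1}=0$, $\psi(t)=\max(0,\min(t,1))$ and
\[
v_i(x)=\gamma\Big(\sum_{j=1}^r\psi(qs_j(x)-i)\Big).
\]
Fix $x$, and let $\theta(t)=a_j$ for $s_{j+1}(x)\le t<s_j(x)$. Then
$\int_0^1\Phi(\theta(t))\,dt=\sum_j\lambda_j(x)\Phi(a_j)$. If the open interval
$(i/q,(i+1)/q)$ contains none of $s_1(x),\dots,s_r(x)$, then $\theta$ equals
$v_i(x)$ on it. At most $r$ intervals are left, so
$C=2r\max\|\Phi\circ\gamma\|$ is suitable.
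\end{proof}

In (S1), put $\X_n=\X$. In (S2) and (S3), let $\X_n$ be compact sets with union
$\X$, each contained in the interior of the next. Let $\E$ be the vector space of
maps $\X\to\HS$ that, on each $\X_n$, are uniform limits of linear combinations
of the maps $\Phi\circ v$, $v\in\V$. It is closed under limits that are uniform
on each $\X_n$.

Let $\HS_k=\HS\cap\Pol_k$, and let $\HS_\infty$ be the closure of the union of
these finite-dimensional spaces. For $k\le\infty$, let $Q_k$ be the orthogonal
projection onto $\HS_k$.

\begin{lemma}\label{lem:dense}
In each of the three settings, $\E$ contains:
\begin{itemize}
\item[(a)] $p\,h$, for $0\le k<\infty$, $p\in\Pol_k$ and $h\perp\HS_{k-1}$;
\item[(b)] $\varphi\,h$, for $\varphi$ bounded and continuous and
$h\perp\HS_\infty$;
\item[(c)] $Q_k\wt L$, for $0\le k<\infty$ and $L$ satisfying (R) and (P).
\end{itemize}
\end{lemma}

\begin{proof}
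Statement (a) implies (c), because
\begin{equation}\label{eq:Qk}
Q_k\wt L=\sum_{j=0}^k\sum_e (Le)\,e ,
\end{equation}
where $e$ runs over an orthonormal basis of $\HS_j\cap\HS_{j-1}^\perp$, so that
$Le\in\Pol_j$.

In (S1), constant symbols show that $\E$ contains every constant map, which is
(a). By Lemma~\ref{lem:path} with $r=1$, it contains
$\varphi\,(\Phi(a)-\Phi(b))$ for continuous $\varphi$ with $0\le\varphi\le1$, and
hence for all bounded continuous $\varphi$. The vectors $\Phi(a)-\Phi(b)$ span a
dense subspace of $\HS_0^\perp=\HS_\infty^\perp$, which gives (b). The affine
settings take three steps.

\emph{Step 1: setting (S2), or setting (S3) with $A_0=0$.}
Let $\rho\in C_c^\infty(\X)$ and $u,w\in\R^d$; if $d=1$, take only $u=w=1$. There
are non-zero numbers $t_m\to0$ such that $x\mapsto b+t_m(w\cdot x)u$ belongs to
$\V$ for all $b\in\supp\rho$. The $\HS$-valued function
\[
\Psi(s)=\int\Phi(b+su)\rho(b)\,db=\int\Phi(y)\rho(y-su)\,dy
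\]
is $C^\infty$ near $0$. The map $x\mapsto\Psi(t_m\,w\cdot x)$ is in $\E$, since by
uniform continuity the Riemann sums of the first integral converge uniformly for
$x$ in a compact set. By Taylor's formula,
\[
t_m^{-k}\Big(\Psi(t_m\,w\cdot x)
-\sum_{j<k}\frac{t_m^j(w\cdot x)^j}{j!}\Psi^{(j)}(0)\Big)
\longrightarrow\frac{(w\cdot x)^k}{k!}\Psi^{(k)}(0)
\]
uniformly on compact sets. By induction, $(w\cdot x)^k\Psi^{(k)}(0)\in\E$ for all
$k\ge0$.

Now $\langle f,\Psi^{(k)}(0)\rangle=(-1)^k\int f\,\partial_u^k\rho$. Recall that
the $k$-th powers of linear forms span the homogeneous polynomials of degree $k$.
So $f$ is orthogonal to $\Psi^{(k)}(0)$ for all $\rho$ and $u$ exactly when all
its distributional derivatives of order $k$ vanish. As $f$ is continuous and $\X$
is connected, this means $f\in\HS_{k-1}$. The vectors $\Psi^{(k)}(0)$, which do
not depend on $w$, therefore span a dense subspace of $\HS_{k-1}^\perp$. Letting
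$w$ vary, we obtain (a) for $p$ homogeneous of degree $k$. Lower degrees $j$
follow from $\HS_{k-1}^\perp\subset\HS_{j-1}^\perp$. Finally, (b) follows from
(a) and the Weierstrass theorem.

\emph{Step 2: in (S3) with $A_0=0$, we have $\Phi\circ v\in\E$ for every affine
map $v$.}
The operator $T_v$ satisfies (R) and (P), so $Q_k\Phi\circ v\in\E$ by (c). Let
$\Pi_k$ be finite rank orthogonal projections increasing to $I-Q_\infty$. Then
$\Pi_k\Phi\circ v\in\E$ by (b), in which boundedness of $\varphi$ plays no role
when the $\X_n$ are compact. Since $Q_k+\Pi_k\to I$ uniformly on each compact set
$\Phi(v(\X_n))$, the claim follows.

\emph{Step 3: setting (S3) with any $A_0$.}
Fix an affine map $v$, an index $n$, a number $\delta>0$, and a continuous
probability density $\rho$ supported in the unit ball. Let $B$ be a ball
containing $A_0x+y$ for all $x\in\X_n$ and $|y|\le1$. Consider the continuous
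kernel
\[
K'(y,y')=\int_BK(y+z,y'+z)\,dz .
\]
In its RKHS, the squared norm of $\sum_i\alpha_iK'(y_i,\cdot)$ is
$\int_B\|\sum_i\alpha_i\Phi(y_i+z)\|^2dz$. Apply Step 2 to the kernel $K'$, the
set $\Omega-A_0$ and the map $x\mapsto v(x)-A_0x$. We obtain finitely many
$\alpha_i\in\R$ and $v_i\in\V_\Omega$ such that, for all $x\in\X_n$,
\[
\int_B\Big\|\Phi(v(x)-A_0x+z)-\sum_i\alpha_i\Phi(v_i(x)-A_0x+z)\Big\|^2dz
\le\delta^2 .
\]
The substitution $z=A_0x+y$ and the Cauchy--Schwarz inequality give
\[
\sup_{x\in\X_n}\Big\|\int\Phi(v(x)+y)\rho(y)\,dy
-\sum_i\alpha_i\int\Phi(v_i(x)+y)\rho(y)\,dy\Big\|\le\delta\|\rho\|_{L^2}.
\]
Since $v_i+y\in\V_\Omega$ for every $y$, Riemann sums show that the subtracted
term is in $\E$. As $n$ and $\delta$ are arbitrary,
$x\mapsto\int\Phi(v(x)+y)\rho(y)\,dy$ is in $\E$. Shrinking the support of $\rho$
to $0$ yields $\Phi\circ v\in\E$. Hence $\E$ is the same space as for
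$\Omega=\R^{d\times d}$, to which Step 1 applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two forms of (B) are equivalent by Lemma~\ref{lem:baire}, applied to
$G=\wt L$ and $S=\Phi(\X)$.

Let $L$ be the limit of $L_n\in\CC_\V$. Proposition~\ref{prop:conv} gives (R).
Each $L_n$ satisfies (P), and the finite-dimensional space $\Pol_k$ is closed
under pointwise limits, so $L$ satisfies (P). Each $L_nf$ is continuous, whence
(B). If $(L_n)$ is a Loève sequence, the continuous functions $\sigma_{L_n}$
converge pointwise to $\sigma_L$, so $\sigma_L\in\B$.

Conversely, assume (R), (P) and (B), and let $G=(I-Q_\infty)\wt L$. For
$f\in H=\HS_\infty^\perp$ we have $\langle f,G\rangle=Lf\in\B$. Let
$G_n:\X\to H$ be given by Lemma~\ref{lem:baire}. By Lemma~\ref{lem:dense},
$Q_n\wt L+G_n\in\E$, so there is $L_n\in\CC_\V$ with
\[
\sup_{x\in\X_n}\big\|\wt{L_n}(x)-Q_n\wt L(x)-G_n(x)\big\|\le\frac1n .
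\]
For each $x$, $Q_n\wt L(x)\to Q_\infty\wt L(x)$ in norm and $G_n(x)\to G(x)$
weakly. Thus $\wt{L_n}(x)\to\wt L(x)$ weakly, and $L\in\Cl_\V$.

Suppose also that $\sigma_L\in\B$. The maps $Q_n\wt L$ are continuous by
\eqref{eq:Qk}, so $\|G\|^2=\sigma_L-\lim_n\|Q_n\wt L\|^2$ belongs to $\B$. We may
then choose $G_n$ converging pointwise in norm, and $(L_n)$ is a Loève sequence.
\end{proof}

\begin{remark}\label{rem:cont}
If $L$ is reproducing and every $Lf$ is continuous, then $\sigma_L\in\B$, since
$\sigma_L=\sum_j(Le_j)^2$ for an orthonormal basis $(e_j)$. For a Gaussian or
Matérn kernel on $\R^d$, the functions of $\HS$ vanish at infinity, so (P) always
holds. For these kernels and any $\varepsilon>0$, \emph{every} reproducing
operator with continuous outputs is therefore the limit of a Loève sequence of
sums $\sum_i\alpha_if(A_ix+b_i)$ with $\|A_i-I\|<\varepsilon$.
\end{remark}

\subsection{Sharpness of the condition on the slopes}

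Together with the next proposition, Theorem~\ref{thm:main} shows that, on $\R$,
conditions (R), (P), (B) describe $\Cl_{\V_\Omega}$ for all continuous kernels if
and only if $\Omega$ has an accumulation point in $\R$. The proof uses products
of directional derivatives to produce functions that are invisible in finitely
many directions, a familiar device in tomography \cite{SSW}.

\begin{proposition}\label{prop:sharp}
Let $\Omega\subset\R$ have no accumulation point in $\R$, and let
$a_0\in\R\setminus\Omega$. There is a continuous kernel on $\R$ for which the
operator $Lf(x)=f(a_0x)$, which satisfies (R), (P) and (B), is not in
$\Cl_{\V_\Omega}$.
\end{proposition}

\begin{proof}
Enlarging $\Omega$ if needed, write $\Omega=\{a_1,a_2,\dots\}$, where
$a_0,a_1,\dots$ are distinct and $|a_n|\to\infty$. Let $J=[m-4\eta,m+4\eta]$ with
$\eta>0$. For $F\in C^\infty(\R^2)$ vanishing when $x\notin J$, put
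$R_aF(b)=\int_JF(x,ax+b)\,dx$. Since $R_a(\partial_x+a\partial_y)F=0$, we have
\begin{equation}\label{eq:radon}
R_a(\partial_x+a'\partial_y)F=(a'-a)(R_aF)' .
\end{equation}
We first construct such an $F$ with
\begin{equation}\label{eq:ghost}
R_{a_0}F=1,\qquad R_{a_n}F=0\quad(n\ge1).
\end{equation}

Take smooth functions $\kappa_-$ and $\kappa_+$ of integral $1$, supported in
$[m-4\eta,m-2\eta]$ and $[m+2\eta,m+4\eta]$ respectively. Take a smooth $\theta$
equal to $0$ on $(-\infty,-\eta]$ and to $1$ on $[\eta,\infty)$. Set
$\kappa^0(x,b)=\kappa_+(x)$ and, for $a\ne0$,
\[
\kappa^a(x,b)=\theta(m+b/a)\,\kappa_+(x)+\big(1-\theta(m+b/a)\big)\,\kappa_-(x).
\]
Then $\int\kappa^a(x,b)\,dx=1$. Moreover $\kappa^a(x,b)=0$ when $|ax+b|<\eta|a|$,
because $(ax+b)/a=(x-m)+(m+b/a)$. Given $n\ge0$ and $w_n\in C^\infty(\R)$, define
\[
U_n=\prod_{j<n}(\partial_x+a_j\partial_y)
\big[w_n(y-a_nx)\,\kappa^{a_n}(x,y-a_nx)\big].
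\]
This function vanishes when $x\notin J$ or $|y|<\eta|a_n|$. By \eqref{eq:radon},
\[
R_{a_j}U_n=0\quad(j<n),\qquad R_{a_n}U_n=w_n^{(n)}\prod_{j<n}(a_j-a_n).
\]
The last expression can be any prescribed smooth function. So we can choose
$w_0,w_1,\dots$ in turn so that $U_0+\dots+U_n$ satisfies \eqref{eq:ghost} for
the slopes $a_0,\dots,a_n$. The sum $F=\sum_nU_n$ has finitely many non-zero
terms on each compact set, and it satisfies \eqref{eq:ghost}.

Let $(J_l)_{l\ge1}$ list the non-degenerate compact intervals with rational
endpoints, and let $F_l$ be the corresponding functions. The functions
$M_l(y)=\max_{x}\big(F_l^2+(\partial_yF_l)^2\big)(x,y)$ are continuous. Choose a
continuous $\omega>0$ with $\omega(y)M_l(y)\le e^{-|y|}$ whenever $|y|\ge l$. Let
$\HS$ be the space of locally absolutely continuous functions with
$\|f\|^2=\int(f^2+f'^2)\,\omega<\infty$. On each compact interval its unit ball
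is uniformly bounded and uniformly $\frac12$-Hölder, so $\HS$ is a RKHS with
continuous kernel. For each $l$, the functions $F_l(x,\cdot)$ form a bounded
subset of $\HS$.

Suppose that $L_n\in\CC_{\V_\Omega}$ converges to $L$. The function
$\sup_n\sigma_{L_n}$ is finite and lower semicontinuous. By the Baire category
theorem it is bounded on some $J_l$. Dominated convergence and \eqref{eq:ghost}
give
\[
0=\int_{J_l}L_n\big(F_l(x,\cdot)\big)(x)\,dx
\longrightarrow\int_{J_l}F_l(x,a_0x)\,dx=1,
\]
a contradiction.
\end{proof}

\subsection{Averaging a given sequence}

The condition $\sigma_L\in\B$ also decides whether a given approximation scheme
can be turned into a Loève sequence by averaging.

\begin{proposition}\label{prop:avg}
Let $\X$ be a $\sigma$-compact Polish space and $K$ a continuous kernel. Let
$L_n$ be combinations of composition operators with continuous symbols,
converging pointwise to $L$. There is a Loève sequence $(N_k)$, with $N_k$ in the
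convex hull of $\{L_n:n\ge k\}$, if and only if $\sigma_L\in\B$.
\end{proposition}

\begin{proof}
Such a sequence converges to $L$, so $\sigma_L=\lim_k\sigma_{N_k}\in\B$.

Conversely, if $\sigma_L\in\B$, Lemma~\ref{lem:baire} gives continuous maps $G_n$
with $G_n(x)\to\wt L(x)$ in norm. The continuous maps $Z_n=\wt{L_n}-G_n$ tend
weakly to $0$ at each point. Write $\X$ as an increasing union of compact sets
$Y_k$. The compact sets $C_k=\{x\in Y_k:\sup_n\|Z_n(x)\|\le k\}$ also increase
to $\X$.

Let $B$ be the closed unit ball of $\HS$ with the weak topology. The functions
$(x,f)\mapsto\langle f,Z_n(x)\rangle$ are continuous on the compact space
$C_k\times B$, are bounded by $k$, and tend to $0$ pointwise. By dominated
convergence, they tend weakly to $0$ in $C(C_k\times B)$. Mazur's lemma gives a
finite convex combination with
$\sup_{C_k}\|\sum_{n\ge k}\theta_{k,n}Z_n\|\le1/k$. Set
$N_k=\sum_n\theta_{k,n}L_n$. For every $x$,
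\[
\wt{N_k}(x)=\sum_{n\ge k}\theta_{k,n}G_n(x)+\sum_{n\ge k}\theta_{k,n}Z_n(x)
\longrightarrow\wt L(x)\quad\text{in norm.}\qedhere
\]
\end{proof}

\section{Derivative Reproducing Property}

The usual sufficient condition for the derivative reproducing property is the
continuity of $\partial_2\partial_1K$, either everywhere \cite[Cor.~4.36]{SC} or,
for a $C^1$ kernel, near the diagonal \cite[Thm 2]{EGR}. The property also holds
when the functions of $\HS$ are known to be differentiable \cite[Lemma 4]{Barp}.
Part (a) below is a pointwise criterion of a classical type; compare the
description of Hilbert spaces of $C^m$ functions in \cite{Schwartz}. Part (b)
identifies the cases that the Loève criterion can reach. For $s,t\ne0$, put
\[
\Delta_x(s,t)=\frac{K(x+s,x+t)-K(x+s,x)-K(x,x+t)+K(x,x)}{st}.
\]

\begin{theorem}\label{thm:der}
Let $\HS$ be a RKHS on an open set $\X\subset\R$.
\begin{itemize}
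\item[(a)] All functions of $\HS$ are differentiable at $x$ if and only if
$\limsup_{t\to0}\Delta_x(t,t)<\infty$ and $\partial_1K(x,y)$ exists for all $y$
near $x$. In that case $\partial_1K(x,\cdot)\in\HS$ and, for all $f\in\HS$,
\[
f'(x)=\langle f,\partial_1K(x,\cdot)\rangle,\qquad
\|\partial_1K(x,\cdot)\|^2=\partial_2\partial_1K(x,x).
\]
\item[(b)] Suppose that $\X=\R$ and that this holds at every $x$. The operator
$D:f\mapsto f'$ is the limit of a Loève sequence with continuous symbols if and
only if $x\mapsto\partial_2\partial_1K(x,x)$ is in $\B$. One can then use convex
combinations of the finite differences $n(f(x+1/n)-f(x))$. This is the case
whenever $\HS\subset C^1(\R)$.
\end{itemize}
\end{theorem}

\begin{proof}
For non-zero $t_n\to0$, let $h_n=(\Phi(x+t_n)-\Phi(x))/t_n$. Then
$\langle f,h_n\rangle$ is a difference quotient of $f$, and
$\langle h_n,h_m\rangle=\Delta_x(t_n,t_m)$. If all $f$ are differentiable at $x$,
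every such sequence $(h_n)$ is bounded and each $K(\cdot,y)$ is differentiable at
$x$. So the two conditions are necessary.

If they hold then, after discarding finitely many terms, $(h_n)$ is bounded and
\[
\lim_n\langle h_n,h_m\rangle
=\frac{\partial_1K(x,x+t_m)-\partial_1K(x,x)}{t_m}.
\]
By Proposition~\ref{prop:conv}, $(h_n)$ has a weak limit $h$. Interlacing two
sequences shows that $h$ does not depend on $(t_n)$. Thus $f'(x)$ exists and
equals $\langle f,h\rangle$. The choices $f=\Phi(y)$ and $f=h$ give
$h(y)=\partial_1K(x,y)$ and the formula for the norm.

In (b), $K$ is continuous, because $\|\Phi(x+t)-\Phi(x)\|^2=t^2\Delta_x(t,t)$.
Also $\sigma_D(x)=\partial_2\partial_1K(x,x)$. The claims follow from
Theorem~\ref{thm:main}(b), Proposition~\ref{prop:avg} and Remark~\ref{rem:cont}.
\end{proof}

\begin{remark}
The conditions in (a) hold if $\partial_2\partial_1K$ exists and is bounded near
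$(x,x)$. Indeed, by two applications of the mean value theorem, $\Delta_x(t,t)$
is a value of $\partial_2\partial_1K$ near $(x,x)$. Example~\ref{ex:exist} below
shows that existence alone is not enough, as suspected in \cite[Remark 2]{EGR}.
\end{remark}

The next example shows that $\Lo_\V$ and $\Cl_\V$ can differ on the derivative
operator itself. We use two classical facts \cite[Ch.~2]{Bruckner}. First, a
bounded approximately continuous function is everywhere the derivative of its
indefinite integral. Second (Zahorski's lemma), if every point of an $F_\sigma$
set $E\subset\R$ is a density point of $E$, there is an approximately continuous
$g$ with $0<g\le1$ on $E$ and $g=0$ elsewhere.

\begin{example}[Derivative operator beyond the Loève criterion]
Choose inductively pairwise disjoint, nowhere dense compact sets $C_n$ of
positive measure, one in each open interval with rational endpoints. By the
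Lebesgue density theorem, $C_n$ has an $F_\sigma$ subset $E_n$ of full measure
all of whose points are density points. Let $g$ be given by Zahorski's lemma for
$E_n$, pick $r_n\in E_n$, and put $g_n=\min(1,g/g(r_n))$. Then $g_n$ is
approximately continuous, so $e_n(x)=\int_0^xg_n$ satisfies $e_n'=g_n$
everywhere. As $\sum_n|e_n(x)|\le|x|$, we can define
\[
K(x,y)=\sum_ne_n(x)e_n(y).
\]
The elements of $\HS$ are the functions $f=\sum_nc_ne_n$ with $c\in\ell^2$. The
series $\sum_nc_ng_n$ converges uniformly, because $c_n\to0$ and the supports are
disjoint. So $f$ is differentiable everywhere, with $f'=\sum_nc_ng_n$. In
particular $c_n=f'(r_n)$ is determined by $f$, and $(e_n)$ is an orthonormal
basis.

The operator $D$ is reproducing and is the pointwise limit of finite differences.
However, $\sigma_D=\sum_ng_n^2$ equals $1$ on the dense set $\{r_n\}$ and $0$ on
the dense set $\R\setminus\bigcup_nC_n$. It has no point of continuity, so
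$\sigma_D\notin\B$. No Loève sequence with continuous symbols converges to $D$.
\end{example}

\begin{example}[$C^1$ kernel with a cross derivative and a non-differentiable
function]\label{ex:exist}
Let $\beta\in C_c^\infty((1,2))$ with $\beta(3/2)=1$. Put
$e_n(x)=n^22^{-n}\beta(2^nx)$ and $K(x,y)=\sum_{n\ge1}e_n(x)e_n(y)$. The $n$-th
term has $C^1$ norm $O(n^42^{-n})$, so $K$ is $C^1$. Away from the origin the sum
is locally finite, and both first derivatives of $K$ vanish on the axes. So the
cross derivative exists everywhere. Yet $f=\sum_ne_n/n$ belongs to $\HS$, and
satisfies $f(0)=0$ and $f(\frac32\,2^{-n})=n2^{-n}$. It is not differentiable
at $0$.
\end{example}

\section{Mean Embedding in RKHS}

A probability measure $P$ has a mean embedding, with the reproducing property, as
soon as $\HS\subset L^1(P)$. This is a known consequence of the closed graph
theorem \cite{CDT}, \cite[\S 2.2.2]{LMO}. In \cite[Thm 3]{EGR}, the embedding of
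one density is built from Riemann sums when $K$ is absolutely integrable. We
consider a family $(P_x)_{x\in\X}$, such as a conditional law, and ask when it is
a limit of equal-weight quadrature rules whose nodes depend continuously on $x$.
The theorem of Thomsen and Li \cite{Thomsen,Li,ELZ} treats weakly continuous
families in a compact setting. The following result gives the exact condition,
with no compactness, no continuity in $x$ and no bound on $K$.

\begin{theorem}\label{thm:mean}
Let $\X$ be a path-connected Polish space and $K$ a continuous kernel. Let $P_x$,
$x\in\X$, be Borel probability measures on $\X$ with $\HS\subset L^1(P_x)$, and
let $\mu_x$ be their mean embeddings.
\begin{itemize}
\item[(a)] There are integers $q_n$ and continuous maps $v_{i,n}:\X\to\X$ with
\[
\frac1{q_n}\sum_{i=1}^{q_n}f(v_{i,n}(x))\longrightarrow\int f\,dP_x
\qquad\text{for all }f\in\HS,\ x\in\X,
\]
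if and only if $x\mapsto\int f\,dP_x$ is in $\B$ for every $f\in\HS$.
\item[(b)] They can be chosen so that
$q_n^{-1}\sum_i\Phi(v_{i,n}(x))\to\mu_x$ in norm for all $x$ if and only if, in
addition, $x\mapsto\|\mu_x\|^2$ is in $\B$.
\end{itemize}
\end{theorem}

\begin{proof}
The conditions are necessary, since the approximating maps are continuous.
Conversely, apply Lemma~\ref{lem:baire} to $G(x)=\mu_x$. It gives $M\in\B$ with
$\|\mu_x\|^2\le M(x)$, and continuous maps $G_n$ with $G_n(x)\to\mu_x$ weakly. In
case (b), take $M(x)=\|\mu_x\|^2$. Let $M_n\to M$ pointwise, with $M_n$
continuous. We will replace $G_n$ by a map with values in the convex hull of
$\Phi(\X)$.

Let $(a_j)_{j\ge0}$ be dense in $\X$. For $\lambda$ in the simplex $\Sigma_n$ of
probability vectors of $\R^{n+1}$, put $c(\lambda)=\sum_{j=0}^n\lambda_j\Phi(a_j)$.
Let $(e_j)$ be an orthonormal basis of $\HS$ and
$|h|_w=(\sum_j2^{-j}\langle h,e_j\rangle^2)^{1/2}$. This norm induces the weak
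topology on bounded sets. The function
\[
\Gamma_n(x,\lambda)=|c(\lambda)-G_n(x)|_w
+\big(\|c(\lambda)\|^2-M_n(x)\big)_++\frac1n\sum_j\lambda_j^2
\]
is continuous on $\X\times\Sigma_n$ and strictly convex in $\lambda$. It has a
unique minimizer $\lambda^n(x)$, which is continuous in $x$ because $\Sigma_n$ is
compact. Put $c_n(x)=c(\lambda^n(x))$.

Fix $x$. We have $\langle f,\mu_x\rangle\le\sup_j\langle f,\Phi(a_j)\rangle$ for
all $f\in\HS$. By the Hahn--Banach theorem, there are $\nu^n\in\Sigma_n$ with
$c(\nu^n)\to\mu_x$ in norm. Hence
$\Gamma_n(x,\lambda^n(x))\le\Gamma_n(x,\nu^n)\to0$. It follows that
$|c_n(x)-\mu_x|_w\to0$ and $\limsup_n\|c_n(x)\|^2\le M(x)$. So $c_n(x)\to\mu_x$
weakly, and in norm in case (b). Finally, by Lemma~\ref{lem:path}, $c_n$ is
uniformly within $1/n$ of an average $q_n^{-1}\sum_i\Phi\circ v_{i,n}$ with
continuous symbols.
\end{proof}

\begin{example}[Quadrature rules that converge only weakly]
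On $\R$, let $K(x,y)=\tanh(x)\tanh(y)\,e^{-(x-y)^2}$. Every $f\in\HS$ vanishes at
$0$ and at infinity. Enumerate the rationals as $(r_n)_{n\ge1}$. Let
$P_{r_n}=\delta_n$, and let $P_x=\delta_0$ for irrational $x$. The function
$x\mapsto\int f\,dP_x$ equals $f(n)$ at $r_n$ and $0$ elsewhere. Since
$f(n)\to0$, its positive and negative parts are upper semicontinuous, so it is in
$\B$. On the other hand, $\|\mu_x\|^2$ is at least $\tanh^2(1)$ on the rationals
and $0$ elsewhere, so it is not in $\B$. The rules of Theorem~\ref{thm:mean}(a)
therefore exist, but no sequence of them satisfies \eqref{eq:loeve}.
\end{example}

\begin{thebibliography}{99}

\bibitem{SHS} B.~Schölkopf, R.~Herbrich, and A.~J. Smola, ``A generalized
representer theorem,'' in \emph{Computational Learning Theory}, Springer, 2001.

\bibitem{EGR} F.-Z. El-Boukkouri, J.~Garnier, and O.~Roustant, ``General
reproducing properties in RKHS with application to derivative and integral
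operators,'' arXiv:2503.15922, 2025.

\bibitem{Barp} A.~Barp, C.-J. Simon-Gabriel, M.~Girolami, and L.~Mackey,
``Targeted separation and convergence with kernel discrepancies,''
\emph{J. Mach. Learn. Res.}, vol.~25, 2024.

\bibitem{CDT} C.~Carmeli, E.~De~Vito, and A.~Toigo, ``Vector valued reproducing
kernel Hilbert spaces of integrable functions and Mercer theorem,''
\emph{Anal. Appl.}, vol.~4, 2006.

\bibitem{LLPS} M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken, ``Multilayer
feedforward networks with a nonpolynomial activation function can approximate any
function,'' \emph{Neural Networks}, vol.~6, 1993.

\bibitem{Pinkus} A.~Pinkus, ``Approximation theory of the MLP model in neural
networks,'' \emph{Acta Numerica}, vol.~8, 1999.

\bibitem{Erdos} J.~A. Erdos, ``Operators of finite rank in nest algebras,''
\emph{J. London Math. Soc.}, vol.~43, 1968.

\bibitem{Thomsen} K.~Thomsen, ``Inductive limits of interval algebras: the
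tracial state space,'' \emph{Amer. J. Math.}, vol.~116, 1994.

\bibitem{Li} L.~Li, ``Simple inductive limit $C^*$-algebras: spectra and
approximations by interval algebras,'' \emph{J. Reine Angew. Math.}, vol.~507,
1999.

\bibitem{ELZ} G.~A. Elliott, Z.~Li, and X.~Zhao, ``An analog of the Krein--Milman
theorem for certain non-compact convex sets,'' \emph{J. Noncommut. Geom.},
vol.~15, 2021.

\bibitem{Kechris} A.~S. Kechris, \emph{Classical Descriptive Set Theory}.
Springer, 1995.

\bibitem{KS} O.~F.~K. Kalenda and J.~Spurný, ``Baire classes of affine
vector-valued functions,'' arXiv:1411.1874, 2014.

\bibitem{SSW} K.~T. Smith, D.~C. Solmon, and S.~L. Wagner, ``Practical and
mathematical aspects of the problem of reconstructing objects from radiographs,''
\emph{Bull. Amer. Math. Soc.}, vol.~83, 1977.

\bibitem{SC} I.~Steinwart and A.~Christmann, \emph{Support Vector Machines}.
Springer, 2008.

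\bibitem{Schwartz} L.~Schwartz, ``Sous-espaces hilbertiens d'espaces vectoriels
topologiques et noyaux associés (noyaux reproduisants),''
\emph{J. Analyse Math.}, vol.~13, 1964.

\bibitem{Bruckner} A.~M. Bruckner, \emph{Differentiation of Real Functions},
Lecture Notes in Mathematics 659. Springer, 1978.

\bibitem{LMO} Q.~Liu, L.~Mackey, and C.~Oates, ``Probabilistic inference and
learning with Stein's method,'' arXiv:2603.07467, 2026.

\end{thebibliography}

\end{document}
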